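\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Lower bounds for Cauchy network MAP estimates]
{Lower bounds for edge recovery by MAP estimation with wide Cauchy
neural network priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Dunlop and Stadler proposed $\tanh$ networks with Cauchy weights as
priors for edge-preserving inversion. We study the global minimizers of
the resulting MAP objective on a grid of $N\to\infty$ points in
dimension $d\le3$, at a fixed noise level and for widths at least of
order $N^{1+1/(2d)}$. With three hidden layers, the penalty needed to
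reproduce an arbitrary bounded image is, in the worst case, only
$N^{1/(2d)}$ up to logarithms. Hence the MAP estimate fits the noise and
is inconsistent. Tuning the regularization parameter helps only up to a
point. For a single straight edge and up to logarithms, the best mean
squared error in denoising is exactly $N^{-1/(2d)}$, and in deblurring
with an elliptic PDE it is at least $N^{-1/(8d)}$. A Gaussian process
prior does polynomially better in deblurring, and in denoising when
$d\ge2$. For deeper networks the lower bounds on the error are larger.
\end{abstract}

\maketitle

\section{Introduction}

In a linear inverse problem one estimates a function $u$ on
$\mathcal D=[-1,1]^d$ from data
\[
 y=Au+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\eta^2I).
\]
Gaussian priors blur the jumps of $u$. To avoid this, Li, Dunlop and
Stadler \cite{LDS} write $u=\Psi(w)$ as the output of a $\tanh$ network
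whose weights $w$ are independent Cauchy variables. The maximum a
posteriori (MAP) estimate then minimizes
\begin{equation}\label{eq:intro}
 \frac1{2\eta^2}\|A\Psi(w)-y\|^2+\sum_i\log(1+w_i^2).
\end{equation}
In their experiments, which use three hidden layers, local minimizers
of \eqref{eq:intro} resolve edges better than those obtained with
Gaussian weights. One may hope to do better still by widening the
network, minimizing globally and tuning the penalty. This paper bounds
what that route can achieve.

\medskip\noindent\emph{Approach.}
The function $\log(1+v^2)$ is quadratic near zero and logarithmic at
infinity. Many tiny weights are therefore almost free, and one huge
weight that amplifies their joint effect is cheap. A $\tanh$ network
with tiny weights is nearly linear, but its Taylor expansion still
contains all polynomials, and we use these to store an arbitrary image.
To show that the construction is efficient, we bound the metric entropy
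of the sublevel sets of the penalty, uniformly in the width. The two
bounds locate the regularization parameter below which the noise is
fitted. A parameter above that value already blurs edges.

\medskip\noindent\emph{Contributions.}
Consider $L\ge3$ hidden layers, all weights Cauchy, a grid of $N$ points
in dimension $d\le3$, and fixed $\eta$. Put
\begin{equation}\label{eq:theta}
 \theta=\frac1{d\lceil L/2\rceil},\qquad \theta'=\frac1{d(L-1)}.
\end{equation}
Both equal $1/(2d)$ at the depth $L=3$ used in \cite{LDS}. The
following statements hold up to logarithmic factors, for widths at least
of order $N^{1+\theta}$ and for global minimizers.

(1) Every bounded image is the output of a network with penalty
$N^{\theta}$, and most binary images need penalty $N^{\theta'}$
(Theorem~\ref{thm:cost} and Corollary~\ref{cor:cost}).

(2) The MAP estimate is inconsistent in denoising, and its error diverges
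in deblurring with the PDE of \cite[Problem~2]{LDS}
(Theorem~\ref{thm:overfit}). For $d=2$, width $2\sqrt N$ is already
enough for this.

(3) For one straight edge and \emph{every} regularization parameter,
the mean squared error is at least $N^{-\theta}$ in denoising and
$N^{-\theta/4}$ in deblurring. In denoising, a suitable parameter attains
$N^{-\theta'}$, so the exponent is exact for $L=3$
(Theorem~\ref{thm:main}).

\medskip\noindent\emph{Paper outline.}
Sec.~\ref{sec:penalty} discusses earlier work and proves the two bounds
on the penalty. Sec.~\ref{sec:map} derives the consequences for MAP
estimation and compares them with a Gaussian process prior.
Sec.~\ref{sec:concl} lists the conclusions and what remains open. One
lemma from complex analysis is proved in the appendix.

\section{The Cauchy penalty on wide networks}\label{sec:penalty}

After reviewing the literature and fixing notation, we bound the penalty
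needed to represent an image from above in Sec.~\ref{sec:upper} and from
below in Sec.~\ref{sec:lower}.

\subsection{Related literature}

The theory in \cite{LDS} concerns the tails of derivatives under the
prior. Soto \cite{Soto} proved functional convergence of wide stable
networks and of their posteriors. Castillo and Egels \cite{CE} obtained
near-optimal contraction rates for tempered posteriors with suitably
rescaled heavy-tailed weights. These results concern distributions and
do not control modes. That the two can behave differently is familiar
from total variation priors \cite{LS}. Habscheid and Glaubitz \cite{HG}
compute MAP estimates for hierarchical versions of the priors of
\cite{LDS}, with scales that depend on the width. We allow such scales
below. Pieper and Petrosyan \cite{PP} proved sparsity and error bounds
for shallow networks with a concave penalty on the outer weights. Their
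penalty has positive slope at zero, so tiny weights are not free. We know
of no earlier convergence rate, or inconsistency result, for global
minimizers of \eqref{eq:intro}.

The least penalty with which a network realizes a function is known as
its representation cost; see \cite{OP} for weight decay in ReLU networks.
Work on memorization usually counts neurons or weights instead. Two
hidden layers of width $O(\sqrt N)$ can fit $N$ values \cite{Huang,YSJ},
and at fixed depth about $N$ weights are needed for ReLU networks
\cite{VYS}. Width-free entropy bounds such as \cite{BK} are polynomial in
norms of the weights, which can be exponential in the Cauchy penalty.

Our proofs borrow several devices. Digit extraction and the
layer-by-layer count of sign patterns follow \cite{BMM}. Producing
polynomials from a smooth activation by differencing in the weights is
due to Mhaskar \cite{Mhaskar}. The gating in Proposition~\ref{prop:narrow}
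is that of \cite{Huang}.

\subsection{Networks and penalty}

Fix $d\in\{1,2,3\}$ and $L\ge3$. The exponents in \eqref{eq:theta}
satisfy $\theta'\le\theta\le2\theta'$ and $\theta\le1/(2d)$. We use the
grid
\[
 \{(2i+1)/m-1:\ i=0,\dots,m-1\}^d,\qquad N=m^d,
\]
and identify a function with its vector of grid values. The Euclidean
norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and
$\|\cdot\|_N=\|\cdot\|/\sqrt N$. As in \cite{LDS}, the network is
\[
 h^{(0)}=x,\qquad h^{(l+1)}=\tanh\bigl(b^{(l)}+V^{(l)}h^{(l)}\bigr)
 \quad(0\le l<L),\qquad \Psi(w)=V^{(L)}h^{(L)}.
\]
Layer $l$ is the vector $h^{(l)}$, and its width is $D_l$. The penalty is
\begin{equation}\label{eq:R}
 R(w)=\sum_{l=0}^{L}\ \sum_{v\text{ entry of }V^{(l)}\text{ or }b^{(l)}}
 \log\bigl(1+v^2/\gamma_l^2\bigr),\qquad N^{-K}\le\gamma_l\le K,
\end{equation}
where $K\ge1$ is fixed and there is no output bias. The choice
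$\gamma_l=1$ gives \eqref{eq:intro}. The scaling $\gamma_l=1/D_l$ is
also covered when the widths are polynomial in $N$.

Constants $c,C>0$ may change from line to line. They depend only on
$d,L,K$, and in Sec.~\ref{sec:map} also on $\eta$ and the blur parameter
$\kappa$. Throughout, $N$ is sufficiently large. We often use
\begin{equation}\label{eq:prod}
 1+\sum_i v_i^2\le\prod_i(1+v_i^2).
\end{equation}
Applied to each matrix $V^{(l)}/\gamma_l$, it bounds the Lipschitz
constant of the output:
\begin{equation}\label{eq:lip}
 \operatorname{Lip}\Psi(w)\le\prod_{l=0}^L\|V^{(l)}\|_F\le\Gamma e^{R(w)/2},
 \qquad \Gamma=\gamma_0\cdots\gamma_L.
\end{equation}

\subsection{Every image is cheap}\label{sec:upper}

Fitting the noise at $N$ points lowers the misfit in \eqref{eq:intro} by
about $N/2$. The next theorem shows that the price is much smaller.

\begin{theorem}\label{thm:cost}
There is $C_0=C_0(d,L)$ such that, if all widths are at least
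$C_0N^{1+\theta}$, then every $f\in\R^N$ equals $\Psi(w)$ for some $w$ with
\[
 R(w)\le CN^\theta\log N+2\log(1+\|f\|_\infty).
\]
\end{theorem}

We call a network with such widths \emph{wide}.

\begin{proof}
Let $q=\lceil L/2\rceil\ge2$, $k=\lceil m^{1/q}\rceil$ and $p=dq$. Then
$k\le2N^\theta\le2\sqrt m$. All weights that we do not mention are zero.

\emph{Step 1: digits, in layers $1,\dots,2q-3$.}
We treat each coordinate separately. Its grid index $i$ is an affine
function of the input. Write $i=\sum_{j=1}^qa_jk^{q-j}$ with digits
$0\le a_j<k$, and let $i_j=\sum_{j'>j}a_{j'}k^{q-j'}$, so that $i_0=i$.
Put $\epsilon=m^{-3}$. Layer $l$ contains a neuron $X_l$, where
$X_1=\tanh(\epsilon i)$ and $X_{l+1}=\tanh X_l$. Since
$|\tanh z-z|\le|z|^3/3$, we have $|X_l/\epsilon-i|\le Lm^{-3}$.

Let $1\le j<q$, and suppose that an affine function $\hat\imath_{j-1}$
of layer $2j-2$ is within $1/4$ of $i_{j-1}$. For $j=1$ take
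$\hat\imath_0=i$. Place in layer $2j-1$ the neurons
\[
 S_{j,t}=\tanh\bigl(m^2(\hat\imath_{j-1}-tk^{q-j}+\tfrac12)\bigr),
 \qquad 1\le t<k.
\]
Up to an error $2e^{-m^2/2}$, the neuron $S_{j,t}$ equals $1$ if
$a_j\ge t$ and $-1$ otherwise. Copy it to the later layers, up to layer
$2q-3$, by $S\mapsto\tanh(m^2S)$. The copies obey the same error bound.
In each of these layers, $\hat a_j=\sum_t(1+S_{j,t})/2$ is within
$ke^{-m^2/2}$ of $a_j$. If $j\le q-2$, add to layer $2j$ the neuron
\[
 Y_j=\tanh\Bigl(X_{2j-1}-\epsilon\sum_{j'\le j}\hat a_{j'}k^{q-j'}\Bigr).
\]
Then $\hat\imath_j=Y_j/\epsilon=i_j+O(m^{-3})$, which continues the
induction.

This step uses $O(k)$ nonzero weights of size at most $m^C$, and so
costs at most $Ck\log N$. Write $X=X_{2q-3}$. Let $F_1,\dots,F_p$ be the
quantities $\hat a_1/k,\dots,\hat a_{q-1}/k,X$ for the $d$ coordinates,
and let $F_0=1$. Each $F_\nu$ is an affine function of layer $2q-3$ whose
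coefficients, including the constant, have $\ell^1$ norm at most one. In
particular $|F_\nu|\le1$.

\emph{Step 2: polynomials of degree $O(k)$.}
For an index $i^\circ$ with digits $a_j^\circ$, consider
\[
 \prod_{j<q}\ \prod_{\substack{0\le t<k\\ t\ne a_j^\circ}}
 \frac{\hat a_j-t}{a_j^\circ-t}\ \cdot\
 \prod_{i'}\frac{X-X(i')}{X(i^\circ)-X(i')}.
\]
Here $i'$ runs over the fewer than $k$ other indices that share their
first $q-1$ digits with $i^\circ$. All denominators have modulus at least
$\epsilon/2$. Multiplying these expressions over the $d$ coordinates
gives, for each grid point $x^\circ$, a polynomial $P_{x^\circ}$ in
$F_1,\dots,F_p$. Its degree is at most $pk$ and its coefficients have
$\ell^1$ norm at most $m^{Ck}$. With exact digits it would be the
indicator of $x^\circ$ on the grid. The inexact digits change its values
by at most $m^{Ck}e^{-m^2/2}\le1/(4N)$.

Let $n\in\{pk,pk+1\}$ be odd. Inserting powers of $F_0$, we write
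$P_{x^\circ}$ as a combination of the monomials $F^\beta$ with
$\beta\in\mathbb N_0^{p+1}$ and $|\beta|=n$.

\emph{Step 3: tiny weights, in layer $2q-2$.}
Let $\Omega=\{0,\dots,2n\}^{p+1}$ and $\tau=m^{-C'}$, with $C'$ chosen
below. The layer consists of the neurons
\[
 U_\omega=\tanh(\tau\,\omega\cdot F),\qquad\omega\in\Omega.
\]
There are at most $C_0N^{1+\theta}$ of them. Let $\ell_{\beta,\omega}$ be
the coefficient of $z^\beta$ in the tensor-product Lagrange polynomial of
the node $\omega$. Then
\[
 |\ell_{\beta,\omega}|\le((2n+1)!)^{p+1}\le m^{Ck},\qquad
 \sum_{\omega}\ell_{\beta,\omega}\,\omega^{\beta'}=\mathbf 1_{\{\beta'=\beta\}}
 \quad(\beta,\beta'\in\Omega).
\]
The Taylor coefficients $t_\nu$ of $\tanh$ at zero satisfy $|t_\nu|\le1$.
For odd $n$ they also satisfy
$|t_n|=2(2^{n+1}-1)\zeta(n+1)\pi^{-n-1}\ge2^{-n}$. Expanding $U_\omega$ to
order $2n$ gives, for $|\beta|=n$,
\[
 \Bigl|\sum_\omega\ell_{\beta,\omega}U_\omega
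 -t_n\tau^n\frac{n!}{\beta!}F^\beta\Bigr|\le m^{Ck}\tau^{2n},
\]
with $C$ independent of $C'$. Hence $P_{x^\circ}$ is within
$m^{Ck}\tau^n$ of a combination $\psi_{x^\circ}$ of the $U_\omega$ whose
coefficients have $\ell^1$ norm at most $m^{Ck}\tau^{-n}$.

Fix $C'$ so large that $m^{Ck}\tau^n\le1/(4N)$ and
$N^{2K}|\Omega|\,(2n(p+1)\tau)^2\le1$. By the second condition, the layer
costs at most one. By the first, the $N\times N$ matrix
$(\psi_{x^\circ}(x))$ is within $1/2$ of the identity in the
$\ell^\infty$ operator norm. Inverting it, we can write every $g\in\R^N$ as
\begin{equation}\label{eq:span}
 g=\sum_\omega c_\omega U_\omega,\qquad
 \sum_\omega|c_\omega|\le m^{C''k}\|g\|_\infty .
\end{equation}

\emph{Step 4: one huge weight.}
Let $\Lambda=4N^Km^{C''k}(1+\|f\|_\infty)$. If $L=2q-1$, take
$g=\operatorname{artanh}(f/\Lambda)$. If $L=2q$, apply
$\operatorname{artanh}$ twice. In both cases
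$\|g\|_\infty\le2\|f\|_\infty/\Lambda$, so the coefficients in
\eqref{eq:span} satisfy $\sum|c_\omega|\le N^{-K}$ and cost at most one.
Layer $2q-1$ is the single neuron $\tanh(\sum c_\omega U_\omega)$. If
$L=2q$, it is followed by one more neuron with weight one. With output
weight $\Lambda$ we get $\Psi(w)=f$. The last weights cost at most
$Ck\log N+2\log(1+\|f\|_\infty)$.
\end{proof}

In the plane, a weaker bound already holds when the number of weights is
of order $N$.

\begin{proposition}\label{prop:narrow}
Let $d=2$ and let all widths be at least $2\sqrt N$. If
$\|f\|_\infty\le N^2$, there is $w$ with $\|\Psi(w)-f\|_\infty\le1/N$ and
$R(w)\le C\sqrt N\log N$.
\end{proposition}

\begin{proof}
The first layer contains the steps $\tanh(m^2(i-t+\frac12))$,
$1\le t<m$, for both coordinates. Up to an error $2e^{-m^2}$, the
indicator of row $a$ is an affine function $\chi_a$ of at most two steps.
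Define $\chi'_b$ for column $b$ in the same way. With $\tau=N^{-K-4}$, the
second layer contains
\[
 h_a=\tanh\Bigl(m^2(1-\chi_a)+\tau\sum_bf_{ab}\chi'_b\Bigr),
 \qquad0\le a<m.
\]
Up to $O(m^2e^{-m^2})$, this equals $\tanh(\tau f)$ on row $a$ and $1$
elsewhere. The third layer is $\tanh(\sum_ah_a-m+1)$. Pass it through
any remaining layers with weight one, and use the output weight $1/\tau$.
The error is at most $L\tau^2N^6+O(m^3e^{-m^2}/\tau)\le1/N$. The fewer
than $N$ weights leaving the column steps have size at most $\tau N^2$,
and together cost at most one. There are $O(m)$ other nonzero weights,
each of size at most $N^C$.
\end{proof}

\subsection{Entropy of the sublevel sets}\label{sec:lower}

We now bound how many different images a given penalty can buy. There is
no restriction on the widths in this subsection.

\begin{theorem}\label{thm:entropy}
Let $1\le r\le N$. Consider all outputs $\Psi(w)$ with $R(w)\le r$ and
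$\|\Psi(w)\|_\infty\le N$, over all widths and all scales allowed in
\eqref{eq:R}. They are covered by at most $e^{H(r)}$ balls of radius $2/N$
in the maximum norm, where
\[
 H(r)=C\,\frac Nm\,r^{L-1}(\log N)^{2L}.
\]
\end{theorem}

Since $\log(1+v^2)\le K^2\log(1+v^2/\gamma_l^2)$, it is enough to treat
$\gamma_l=1$ and $1\le r\le K^2N$. Let $M_j$ be the Euclidean norm of the
weights entering neuron $j$, without the bias. By \eqref{eq:prod}, in each
layer we have $\|V^{(l)}\|_F\le e^{r/2}$ and
$\sum_j\log(1+M_j^2)\le r$. Therefore
\begin{equation}\label{eq:rows}
 \#\{j:M_j>\tfrac12\}\le5r,\qquad
 \sum_{M_j>1/2}\log(2+M_j)\le Cr,\qquad
 \sum_{M_j\le1/2}M_j^2\le2r .
\end{equation}
The output weights $a_j=V^{(L)}_j$ satisfy the same bounds with $|a_j|$ in
place of $M_j$.

We restrict the network to one of the $N/m$ grid lines in the direction
of $x_1$, and write $t=x_1$. Call an interval $I$ \emph{short} if
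$|I|\le1/m$. A short interval contains at most one grid point. Call $I$
\emph{$l$-regular} if $h^{(l)}$ extends holomorphically to a neighborhood
of the disc $\Delta_I=\{|\zeta-t_I|\le4|I|\}$ about its midpoint $t_I$, and
$\|h^{(l)}(\zeta)-h^{(l)}(t_I)\|\le1$ on $\Delta_I$. The following lemma is
proved in the appendix.

\begin{lemma}\label{lem:part}
Let $\gamma_0=\dots=\gamma_L=1$, $r\ge1$ and $R(w)\le r$. For $0\le l<L$
there is a partition $\mathcal P_l$ of $[-1,1]$ into at most
$C(r\log^2N)^l$ intervals, each of which is short or $l$-regular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Call neuron $j$ \emph{active} if $M_j>1/2$, or if it lies in layer $L$ and
$|a_j|>1/2$. Otherwise call it \emph{passive}. Each layer has at most
$10r$ active neurons. We keep these and replace the others by piecewise
polynomials.

\emph{Step 1: passive neurons.}
Let $I$ be $(l-1)$-regular. On $\Delta_I$, the pre-activation of a passive
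neuron in layer $l$ stays within $M_j\le1/2$ of its real value at $t_I$.
On the strip $|\operatorname{Im}z|\le1/2$ the function $\tanh$ is
holomorphic and $2$-Lipschitz. By \eqref{eq:rows}, the vector of passive
neurons stays within $3\sqrt r$ of its value at $t_I$. Cauchy's estimates
for the Taylor series now give the following fact.

\smallskip
\noindent$(*)$ For every vector $v$ and every $n\ge1$, the sum
$\sum_jv_jh^{(l)}_j$ over the passive neurons of layer $l$ is within
$3\sqrt r\,\|v\|\,2^{-n}$, at all grid points of the line, of a function
that is a polynomial of degree at most $n$ on each interval of
$\mathcal P_{l-1}$.
\smallskip

\noindent On short intervals a constant is exact.

\emph{Step 2: a surrogate with few parameters.}
Let $T=\lceil C_1(r+\log N)\rceil$. Choose $\tilde\phi$ equal to $\sgn z$
for $|z|>T$ and to a polynomial of degree $O(T^2)$ on $[-T,T]$, with
$|\tilde\phi-\tanh|\le2e^{-T}$ on $\R$. This is possible by Bernstein's
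theorem \cite[Thm.~8.2]{Tref}: a function holomorphic and bounded by $B$ in
the Bernstein ellipse of parameter $\varrho$ is within
$2B\varrho^{-n}/(\varrho-1)$ of a polynomial of degree $n$ on $[-1,1]$. It
applies to $\tanh(Tz)$ with $B=2$ and $\varrho=1+1/T$.

For active $j$ in the first layer, let $\tilde h_j^{(1)}$ be $\tilde\phi$
of the true pre-activation, which is affine in $t$. For active $j$ in layer
$l\ge2$, and for the output, let
\[
 \tilde h^{(l)}_j=\tilde\phi\Bigl(\sum_{i\text{ active}}
 V^{(l-1)}_{ji}\tilde h^{(l-1)}_i+Q^{(l)}_j(t)\Bigr),\qquad
 \tilde u=\sum_{j\text{ active}}a_j\tilde h_j^{(L)}+Q(t).
\]
Here $Q_j^{(l)}$ is the piecewise polynomial on $\mathcal P_{l-2}$ that
$(*)$ provides for the bias plus the passive inputs. Likewise $Q$, on
$\mathcal P_{L-1}$, replaces the passive part of the output. We use degree
$T$ for $l<L$, degree $\lceil C_1\log N\rceil$ for $Q$, and degree
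\[
 n_j=\bigl\lceil C_1\log\bigl(N(2+M_j)(2+|a_j|)\bigr)\bigr\rceil
\]
for $Q^{(L)}_j$. By \eqref{eq:rows}, $\sum_jn_j\le Cr\log N$.

Let $E_l$ be the Euclidean norm of the error in the active neurons of
layer $l$ at a grid point, with $E_0=0$. For $l<L$ we have
$E_l\le e^{r/2}E_{l-1}+Cre^{r/2}2^{-T}$. Thus
$E_{L-1}\le Cre^{Lr}2^{-T}$, and
\[
 |\tilde u-\Psi(w)|\le\sum_{j\text{ active}}|a_j|
 \bigl(M_jE_{L-1}+3\sqrt r\,M_j2^{-n_j}+2e^{-T}\bigr)+5r\,2^{-C_1\log N}.
\]
Since $|a_j|,M_j\le e^{r/2}$ and $r\le K^2N$, this is at most $1/N$ if
$C_1$ is large.

The real parameters of $\tilde u$ are the weights between active neurons
and into the output, the coefficients of the first-layer pre-activations,
and the polynomial coefficients. With $B_r=r\log^2N$, their number is at
most
\[
 C\bigl(r^2+rTB_r^{L-3}+r(\log N)B_r^{L-2}+(\log N)B_r^{L-1}\bigr)
 \le W:=Cr^{L-1}(\log N)^{2L-1}.
\]
The remaining data are discrete: how each $\mathcal P_l$ groups the $m$
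grid points, the numbers of active neurons, and the degrees $n_j$. There are
at most $N^{CW}$ choices for them.

\emph{Step 3: counting.}
Fix the discrete data and let the real parameters vary freely. We use the
Warren-type bound that $n$ real polynomials of degree at most $D$ in at
most $W$ variables take at most $(50nD)^W$ sign vectors
\cite[Thm.~6.2.1]{Mat}.

Split the parameter space according to the signs of $z\pm T$, where $z$
runs over the first-layer pre-activations at the $m$ grid points. On each
part, the second-layer pre-activations are fixed polynomials in the
parameters. Split again according to them, and continue through layer $L$.
Finally, split according to the signs of $\tilde u(t)-\nu/N$ for all grid
points $t$ and all integers $|\nu|\le N^2+1$. In each of these $L+1$
rounds the number of polynomials and their degrees are at most $N^C$. So
there are at most $N^{CW}$ final parts.

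Two surrogates from the same part that are bounded by $N+1/N$ differ by at
most $1/N$ at every grid point. Choosing one from each part that contains
any, we cover the outputs on the line with radius $2/N$ by $N^{CW}$ balls.
The product of these covers over the $N/m$ lines proves the theorem.
\end{proof}

A ball of radius $2/N$ contains at most one vector in $\{-1,1\}^N$. For
$r=cN^{\theta'}(\log N)^{-3}$ with $c$ small, we have
$e^{H(r)}\le2^{N/2}$. This gives a converse to Theorem~\ref{thm:cost},
with the same exponent when $L=3$.

\begin{corollary}\label{cor:cost}
For all but at most $2^{N/2}$ images $f\in\{-1,1\}^N$, every network with
$\Psi(w)=f$ has $R(w)\ge cN^{\theta'}(\log N)^{-3}$.
\end{corollary}

\section{MAP estimation with Cauchy network priors}\label{sec:map}

We now apply these bounds to data $y=Au^\dagger+\eta\xi$, where
$\xi\sim\mathcal N(0,I_N)$ and $\eta>0$ is fixed. For $\lambda>0$ let
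\[
 J_\lambda(w)=\frac1{2\eta^2}\|A\Psi(w)-y\|^2+\lambda R(w).
\]
The Cauchy MAP estimate corresponds to $\lambda=1$. Other values
$\lambda>1/2$ correspond to Student-$t$ weights. As $J_\lambda$ is
continuous and coercive, it has global minimizers. We write $\hat w$ for any
of them, and put
\[
 \hat u=\Psi(\hat w),\qquad\err=\|\hat u-u^\dagger\|_N^2 .
\]

\begin{problem}[Denoising]\label{p:1}
$A=I$.
\end{problem}

\begin{problem}[Deblurring]\label{p:2}
$A=(I-\kappa\Delta_m)^{-1}$, where $\kappa>0$ is fixed and $\Delta_m$ is
the cell-centered finite difference Laplacian with Neumann boundary
conditions.
\end{problem}

Problem~\ref{p:2} uses the PDE of \cite[Problem~2]{LDS}, observed here at
every grid point. The eigenvectors $e_j$ of $-\Delta_m$,
$j\in\{0,\dots,m-1\}^d$, are multiples of
$\prod_\nu\cos(\pi j_\nu(x_\nu+1)/2)$, normalized by $\|e_j\|_N=1$. Their
eigenvalues are $m^2\sum_\nu\sin^2(\pi j_\nu/(2m))$. So in
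Problem~\ref{p:2} the matrix $A$ is symmetric, with eigenvalues
$\sigma_j\asymp(1+|j|)^{-2}$.

In the next two theorems, the event of high probability does not depend on
the widths, the scales, $\lambda$ or the choice of minimizer. The lower
bounds therefore also apply when these are chosen from the data or with
knowledge of $u^\dagger$.

\subsection{Small regularization parameters fit the noise}

\begin{theorem}\label{thm:overfit}
Let the network be wide and $\|u^\dagger\|_\infty\le1$. With probability
tending to one, in both problems and for all $\lambda>0$,
\begin{equation}\label{eq:fit}
 \|A\hat u-y\|_N^2\le C\lambda N^{\theta-1}\log N,\qquad
 R(\hat w)\le CN^\theta\log N .
\end{equation}
Moreover, there is $c_1>0$ such that for all
$\lambda\le\lambda_0:=c_1N^{1-\theta}/\log N$,
\[
 \err\ge c\ \text{ in Problem~\ref{p:1}},\qquad
 \err\ge cN^{4/d}\ \text{ in Problem~\ref{p:2}}.
\]
For fixed $\lambda$, we have $\err\to\eta^2$ in probability in
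Problem~\ref{p:1}. If $d=2$ and $\lambda$ is fixed, these statements on
$\err$ hold as soon as all widths are at least $2\sqrt N$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the $e_j$ with
$j_1\ge m/2$. Its rank is at least $N/3$. With probability tending to one,
$|\|\xi\|_N-1|\le N^{-1/4}$ and $\|\Pi\xi\|_N\ge1/2$. Then $f=A^{-1}y$
satisfies $\|f\|_\infty\le Cm^2\sqrt N$. Theorem~\ref{thm:cost} gives
$J_\lambda(\hat w)\le C\lambda N^\theta\log N$, which is \eqref{eq:fit}.

Choose $c_1$ so that $\|A\hat u-y\|_N\le\eta/4$ for $\lambda\le\lambda_0$.
Then
\[
 \|\Pi A(\hat u-u^\dagger)\|_N\ge\eta\|\Pi\xi\|_N-\eta/4\ge\eta/4 .
\]
The operator norm of $\Pi A$ is $1$ in Problem~\ref{p:1} and at most
$Cm^{-2}$ in Problem~\ref{p:2}. This proves the lower bounds. For fixed
$\lambda$ we have $\|A\hat u-y\|_N\to0$, so in Problem~\ref{p:1}
$\err=\eta^2\|\xi\|_N^2+o(1)$.

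If $d=2$, then $\|f\|_\infty\le N^2$. For fixed $\lambda$,
Proposition~\ref{prop:narrow} gives $J_\lambda(\hat w)=O(\sqrt N\log N)$.
Again $\|A\hat u-y\|_N\to0$, and the same argument applies.
\end{proof}

By \eqref{eq:fit}, at most $CN^\theta\log N$ weights of $\hat w$ exceed
their scale $\gamma_l$. This agrees with the sparsity observed in
\cite[Sec.~5]{LDS}. It does not prevent overfitting, because small weights
can carry the data.

\subsection{No regularization parameter gives a fast rate}

We now take the truth to be a single edge, aligned with the axes and
passing through the origin. One chain of neurons without biases
approximates it to any accuracy.

\begin{theorem}\label{thm:main}
Let $u^\dagger(x)=\sgn(x_1)$. With probability tending to one, the
following hold.
\begin{enumerate}
\item[(i)] In Problem~\ref{p:1}, for wide networks and all $\lambda>0$,
\[
 \err\ge cN^{-\theta}(\log N)^{-2L-4}.
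\]
\item[(ii)] In Problem~\ref{p:2}, for wide networks and all $\lambda>0$,
\[
 \err\ge cN^{-\theta/4}(\log N)^{-1}.
\]
\item[(iii)] In Problem~\ref{p:1}, for any widths and
$\lambda=N^{1-\theta'}(\log N)^4$,
\[
 \err\le CN^{-\theta'}(\log N)^5.
\]
\end{enumerate}
In particular, for wide networks with three hidden layers, the error in
Problem~\ref{p:1} under the best choice of $\lambda$ is $N^{-1/(2d)}$ up to
logarithmic factors.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:overfit} we may assume $\lambda\ge\lambda_0$ in (i) and
(ii). The parameter in (iii) also satisfies this. Let $s=1$ in
Problem~\ref{p:1} and $s=4$ in Problem~\ref{p:2}. Let $\delta$ be the largest
number in $\{1,\frac12,\frac14,\dots\}$ with $N\delta^s\le\lambda$. Then
\begin{equation}\label{eq:delta}
 \delta\ge c\,(N^{-\theta}/\log N)^{1/s},
\end{equation}
and $m\delta\to\infty$ uniformly in $\lambda$ because $\theta\le1/(2d)$.

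\emph{Step 1: a competitor.}
Let $w_\delta$ be a chain with one neuron per layer. It has weight
$1/\delta$ on $x_1$, then weights equal to one, and output weight
$1/\tanh^{\circ(L-1)}(1)$. All these weights are at least one, so
\[
 R(w_\delta)\le2\log\frac1{\Gamma\delta}+C .
\]
The function $v_\delta=\Psi(w_\delta)-u^\dagger$ depends only on $x_1$, is
odd, and satisfies $|v_\delta|\le Ce^{-2|x_1|/\delta}$. Since
$\delta\ge1/m$, we get $\|v_\delta\|_N^2\le C\delta$.

Only the $e_j$ with $j=(j_1,0,\dots,0)$ occur in the expansion of
$v_\delta$. By oddness, we may subtract $e_j(0)$ when computing a
coefficient. The coefficient is thus bounded by
$Cj_1m^{-1}\sum_t|t|e^{-2|t|/\delta}\le Cj_1\delta^2$, where $t$ runs over
the one-dimensional grid. In Problem~\ref{p:2} this gives
$\|Av_\delta\|_N^2\le C\delta^4\sum_{j_1\ge1}j_1^{-2}$. Hence in both
problems
\[
 \|Av_\delta\|^2\le CN\delta^s\le C\lambda .
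\]

\emph{Step 2: the noise.}
With probability tending to one, $\|\xi\|\le2\sqrt N$ and the following
hold.
\begin{enumerate}
\item[(a)] $|\langle\xi,Av_\delta\rangle|\le\|Av_\delta\|\log N$ for all
dyadic $\delta\in[1/m,1]$.
\item[(b)] In Problem~\ref{p:2}, $\|A\xi\|\le\log N$.
\item[(c)] For all $r\ge1$ and all $u=\Psi(w)$ with $R(w)\le r$ and
$\|u\|_\infty\le N$,
\[
 \langle\xi,u-u^\dagger\rangle\le
 C\sqrt{\min(H(r),N)}\,\bigl(\|u-u^\dagger\|+1\bigr).
\]
\end{enumerate}
Part (a) is a union bound. Part (b) follows from Markov's inequality, since
$\mathbb E\|A\xi\|^2=\sum\sigma_j^2\le C$ for $d\le3$.

If $H(r)\ge N$, then (c) is the Cauchy--Schwarz inequality. For the other
values of $r$, apply a union bound to the centers $f$ in
Theorem~\ref{thm:entropy}, for all integers $r\le N$. Outside an event of
probability $N^{-2}$, they all satisfy
\[
 \langle\xi,f-u^\dagger\rangle\le\|f-u^\dagger\|\sqrt{2H(r)+6\log N}.
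\]
Round $r$ up and replace $u$ by the nearest center. This changes
$\|u-u^\dagger\|$ by at most $1$ and the inner product by at most $4$,
which proves (c).

In Problem~\ref{p:1}, (c) applies to $\hat u$. Indeed
$J_\lambda(\hat w)\le J_\lambda(0)$ gives
$\|\hat u\|\le2\|y\|\le C\sqrt N$.

\emph{Step 3: the basic inequality.}
Put $v=\hat u-u^\dagger$. Since $\lambda\ge c\sqrt N/\log N$, part (a)
gives $|\langle\xi,Av_\delta\rangle|\le C\lambda$. Expanding
$J_\lambda(\hat w)\le J_\lambda(w_\delta)$, we obtain
\begin{equation}\label{eq:basic}
 \frac{\|Av\|^2}{2\eta^2}+\lambda R(\hat w)\le
 \frac{\langle\xi,Av\rangle}\eta+\lambda R_\delta,\qquad
 R_\delta:=2\log\frac1{\Gamma\delta}+C_2 .
\end{equation}
We take $C_2$ large enough that $1\le R_\delta\le C\log N$.

\emph{Step 4: a cheap minimizer blurs the edge.}
Suppose $R(\hat w)\le R_\delta+1$. By \eqref{eq:lip},
$\operatorname{Lip}\hat u\le C/\delta$. Let $x$ be a grid point with
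$0<x_1\le c\delta$, and let $\bar x$ be its mirror image in the edge. For
small $c$ we have $|\hat u(x)-\hat u(\bar x)|\le1$, whereas $u^\dagger$
differs by $2$ at these points. So $|v|\ge1/2$ at one of them. Since
$m\delta\to\infty$, there are at least $c'\delta N$ such pairs. Thus
$\err\ge c\delta$, and \eqref{eq:delta} gives (i) and (ii) in this case.

\emph{Step 5: an expensive minimizer follows the noise.}
Suppose $r:=R(\hat w)>R_\delta+1$. Then $r-R_\delta\ge r/(R_\delta+1)$, so
\eqref{eq:basic} yields
\begin{equation}\label{eq:corr}
 \langle\xi,Av\rangle\ge c\lambda r/\log N .
\end{equation}
In Problem~\ref{p:2}, the left side is at most $\|v\|\log N$ by (b). Hence
\[
 \err\ge\frac{c\lambda_0^2}{N(\log N)^4}\ge\frac{cN^{1-2\theta}}{(\log N)^6}
 \ge\frac c{(\log N)^6},
\]
which is stronger than (ii).

In Problem~\ref{p:1} we use that, for all $r\ge1$,
\[
 \frac{r^2}{\min(H(r),N)}\ge\frac{cN^{2\theta'-1}}{(\log N)^{2L}} .
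\]
For $r\ge N^{\theta'}$ this follows by bounding the minimum by $N$. For
smaller $r$, bound it by $H(r)$ and use
$mr^{3-L}\ge m^{2/(L-1)}=N^{2\theta'}$. Together with \eqref{eq:corr}, (c)
and $2\theta'\ge\theta$, we get
\[
 (\|v\|+1)^2\ge\frac{c\lambda_0^2N^{2\theta'-1}}{(\log N)^{2L+2}}
 \ge\frac{cN^{1-\theta}}{(\log N)^{2L+4}} .
\]
The right side tends to infinity, and (i) follows.

\emph{Step 6: the upper bound.}
Let $\lambda$ be as in (iii) and put $r=\max(R(\hat w),1)$. From
$J_\lambda(\hat w)\le J_\lambda(0)\le CN$ we get $r\le CN/\lambda$.
Therefore
\[
 \frac{H(r)}{\lambda r}\le\frac Cm\Bigl(\frac N\lambda\Bigr)^{L-1}(\log N)^{2L}
 =C(\log N)^{4-2L}\to0 .
\]
By \eqref{eq:basic}, (c) and Young's inequality,
\[
 \frac{\|v\|^2}{4\eta^2}+\lambda(r-1)\le CH(r)+\lambda R_\delta .
\]
For large $N$ we have $CH(r)\le\lambda r$. So $\|v\|^2\le C\lambda\log N$,
which is (iii).
\end{proof}

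\subsection{Comparison with a Gaussian process prior}

As a reference, \cite{LDS} uses a Gaussian prior of Mat\'ern type. The
following standard computation gives the rate of such a prior with a tuned
variance. Let $a=0$ in Problem~\ref{p:1} and $a=2$ in Problem~\ref{p:2}.

\begin{proposition}\label{prop:gauss}
Let $u^\dagger=\sgn(x_1)$ and $n=N^{1/(2a+d+1)}$. The minimizer $u_G$ of
$\|Au-y\|^2+n^{-2a-4}\|(I-\Delta_m)u\|^2$ satisfies
\[
 \mathbb E\|u_G-u^\dagger\|_N^2\le CN^{-1/(2a+d+1)}.
\]
\end{proposition}

\begin{proof}
In the basis $e_j$, the estimate multiplies the coefficients of $A^{-1}y$
by factors $\varphi_j\in(0,1)$ with
$(1-\varphi_j)/\varphi_j\asymp((1+|j|)/n)^{2a+4}$. The coefficients of
$u^\dagger$ vanish unless $j=(j_1,0,\dots,0)$, and are then
$O(1/(1+j_1))$ by summation by parts. So the squared bias is at most $C/n$.
The variance is at most
$CN^{-1}\sum_j\varphi_j^2(1+|j|)^{2a}\le Cn^{2a+d}/N=C/n$.
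\end{proof}

Table~\ref{tab} compares the exponents for three hidden layers. For every
$L\ge3$, the optimally tuned estimate from a wide Cauchy network is
polynomially worse than $u_G$ in Problem~\ref{p:2}, and in
Problem~\ref{p:1} when $d\ge2$.

\begin{table}[ht]
\caption{Exponents $e$ in the mean squared error $N^{-e}$ for one edge, up
to logarithms. The Cauchy columns refer to wide networks with $L=3$ and the
best $\lambda$. The Gaussian exponents are attained by $u_G$.}\label{tab}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{Denoising}&\multicolumn{2}{c}{Deblurring}\\
 $d$&Cauchy network&Gaussian process&Cauchy network&Gaussian process\\\hline
 1&$1/2$&$1/2$&$\le1/8$&$1/6$\\
 2&$1/4$&$1/3$&$\le1/16$&$1/7$\\
 3&$1/6$&$1/4$&$\le1/24$&$1/8$
\end{tabular}
\end{table}

\section{Summary and conclusions}\label{sec:concl}

We have studied global minimizers of the MAP objective for wide $\tanh$
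networks with at least three hidden layers and Cauchy weights throughout.
Our findings are the following.

(1) The penalty is too weak to keep such a network from fitting the noise,
even though few weights of a minimizer are large.

(2) A regularization parameter large enough to stop this also blurs edges.
For three hidden layers the resulting denoising rate is $N^{-1/(2d)}$ up to
logarithms, uniformly over the layer scales in \eqref{eq:R}.

(3) These results are asymptotic, and they do not contradict the
experiments of \cite{LDS}, which use fixed sizes and local minimizers. They
show that point estimates in these two problems can beat a Gaussian process
prior for large $N$ only if something else contributes, such as limited
width or the optimizer. We make no claim about the posterior distribution or
about networks with a Gaussian last layer.

(4) Two exponents remain open. For $L\ge4$, the best denoising exponent lies
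between $\theta'$ and $\theta$, which differ by a factor less than two. In
deblurring we have only a lower bound on the error, and we do not claim that
it is sharp.

\appendix
\section{Proof of Lemma~\ref{lem:part}}

We use Landau's lemma \cite[\S3.9, Lemma~$\alpha$]{Tit}. Let $g$ be
holomorphic on $|\zeta|\le4$ with $|g(\zeta)/g(0)|<e^B$ there, where $B>1$.
Let $\rho$ run over the zeros of $g$ in $|\rho|\le2$, with multiplicity.
Then
\begin{equation}\label{eq:landau}
 \Bigl|\frac{g'(\zeta)}{g(\zeta)}-\sum_\rho\frac1{\zeta-\rho}\Bigr|\le CB
 \qquad(|\zeta|\le1).
\end{equation}
By Jensen's formula there are at most $B/\log2$ such zeros.

We also need the following elementary bound. For real $z_0$, the function
$\tanh$ is holomorphic on the disc $|z-z_0|\le(1+|z_0|)/4$, and
\begin{equation}\label{eq:tanh}
 |\tanh z-\tanh z_0|\le C\,\frac{|z-z_0|}{1+|z_0|}
\end{equation}
there. Indeed, on this disc $|\operatorname{Im}z|\le1$ if $|z_0|\le3$, and
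$|\operatorname{Re}z|\ge|z_0|/2$ otherwise. Since
$|\cosh z|^2=\sinh^2(\operatorname{Re}z)+\cos^2(\operatorname{Im}z)$, we have
$|\tanh'z|\le Ce^{-|z_0|}$ in both cases.

For $l=0$, take eight intervals of length $1/4$. By induction, it suffices
to split an $l$-regular interval $I$ into at most $Cr\log^2N$ intervals that
are short or $(l+1)$-regular. Rescale so that $I=[-\frac12,\frac12]$. The
pre-activations $z_j$ of layer $l+1$ are then holomorphic on $|\zeta|\le4$,
with $|z_j(\zeta)-z_j(0)|\le M_j$.

For each $j$ with $M_j>1/2$, put $g_j=z_j-\mathrm i$. This function has no
real zeros. As $|g_j(0)|\ge1$, we have $|g_j(\zeta)/g_j(0)|\le1+M_j$. So
\eqref{eq:landau} applies with $B=2\log(2+M_j)$. Let $Z$ be the multiset of
the zeros of all these $g_j$ in $|\rho|\le2$. By \eqref{eq:rows},
$|Z|\le Cr$. Define
\[
 \mu(t)=r+\sum_{\rho\in Z}\frac1{|t-\rho|},
\]
and call a dyadic subinterval $I'$ of $I$ \emph{fine} if
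$|I'|\,\mu(t_{I'})\le c_0$. Here $c_0\le1/8$ is a small constant.

\emph{Fine intervals are $(l+1)$-regular.}
If $I'$ is fine, then $|I'|\le c_0/r$, so $\Delta_{I'}$ lies in
$|\zeta|\le1$. Also $|\zeta-\rho|\ge|t_{I'}-\rho|/2$ for
$\zeta\in\Delta_{I'}$ and $\rho\in Z$. For $M_j>1/2$ let
$\epsilon_j=4|I'|\max_{\Delta_{I'}}|g_j'/g_j|$. By \eqref{eq:landau} and
\eqref{eq:rows},
\[
 \sum_j\epsilon_j\le C|I'|\,\mu(t_{I'})\le Cc_0 .
\]
For small $c_0$, each $\epsilon_j$ is at most $1/8$. Integrating $g_j'/g_j$
then gives, on $\Delta_{I'}$,
\[
 |z_j(\zeta)-z_j(t_{I'})|\le(e^{\epsilon_j}-1)\,|g_j(t_{I'})|
 \le2\epsilon_j\bigl(1+|z_j(t_{I'})|\bigr).
\]
By \eqref{eq:tanh}, these neurons are holomorphic on $\Delta_{I'}$, and
their deviations from the values at $t_{I'}$ sum to at most $Cc_0$.

Now let $M_j\le1/2$. Cauchy's estimate gives
$\|\partial_\zeta h^{(l)}\|\le1/3$ for $|\zeta|\le1$. Hence
$|z_j(\zeta)-z_j(t_{I'})|\le2M_jc_0/r\le1/2$ on $\Delta_{I'}$. These neurons
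are also holomorphic there, and by \eqref{eq:rows} their deviations have
Euclidean norm at most $4c_0\sqrt{2r}/r\le6c_0$. For small $c_0$ the total
deviation is at most one.

\emph{Few bisections are needed.}
Bisect $I$ repeatedly, stopping at intervals that are fine, or short in the
original scale. There are at most $C\log N$ generations. In generation $n$
the intervals have length $2^{-n}$. At most $3|Z|$ of them have their
midpoint within $2^{-n}$ of $\operatorname{Re}\rho$ for some $\rho\in Z$.
Summing over the others,
\[
 \sum_{I'}|I'|\,\mu(t_{I'})\le r+2|Z|\sum_{\nu=1}^{2^n}\frac1\nu\le Cr(1+n).
\]
So at most $Cr\log N$ intervals in each generation fail to be fine. The
number of final intervals is one more than the number of bisections, and is
therefore at most $Cr\log^2N$. \qed

\end{document}
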